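# GAUSSIAN HALLUCINATION CONSTRAINTS ARE CONVEX IN MEAN AND PRECISION FOR EVERY CONVEX VALID SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cap on the probability of invalid outputs usually makes model fitting non-convex. For Gaussians in their natural parameters, this happens even when the valid set is a half-line. We show that for convex valid sets a change of coordinates removes the non-convexity of the constraint. For every convex valid set in every dimension, and every $\alpha\le 1/3$, the Gaussians with hallucination rate at most $\alpha$ form a convex set in the mean and precision matrix. This fails for every $\alpha>1/2$. The proof also shows that the strong (B)-inequality of Cordero-Erausquin, Fradelizi and Maurey needs no symmetry assumption for convex sets of Gaussian measure at least $9/10$. Consequently, the best covariance around the sample mean can be computed in polynomial time from invalidity queries, with no capacity assumption and no slack in the hallucination rate. With the mean also free, the optimal excess loss in dimension $d$ can be matched up to a factor $1+\varepsilon$ and an additive $\widetilde O_\varepsilon(\sqrt d)$.

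## 1 INTRODUCTION

Let $V\subseteq\mathbb R^d$ be a set of valid outputs and $S$ its complement. A learner receives points $x_1,\dots,x_n\in V$ and may query $\mathbf 1_S$. The paper *Reducing Hallucinations in Generative Models through Truncated Statistics* (Anonymous, 2026) studies the problem

$$\min_\theta\ \mathcal L(\theta)=-\frac1n\sum_{i=1}^n\log p_\theta(x_i)\qquad\text{subject to}\qquad p_\theta(S)\le\alpha. \tag{1}$$

That paper treats the feasible set as non-convex and optimizes without projecting onto it. Its algorithm needs a *powerful* exponential family. This means that the invalid mass of any member can be divided by $e^k$ at a cost of at most $k$ in negative log-likelihood (NLL).

Its examples of non-convexity and hardness both use disconnected valid sets. We ask about the feasible set itself: **if the valid outputs form a convex set, do the Gaussians that rarely hallucinate also form one?** Throughout, $\theta=(\mu,P)$ and $p_\theta=\mathcal N(\mu,P^{-1})$.

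**Convex valid sets fall outside the existing guarantee.**

**Claim 1.** *Let $V=[-1,1]^d$ with $d\ge2$, and let the observations be its vertices. As $\alpha\to0$, every feasible Gaussian has NLL at least $(d-o(1))\log(1/\alpha)$ above the unconstrained minimum. Hence the Gaussian family is not powerful.*

The short proof is in Appendix D.

**Why the coordinates matter.** Take $d=1$, $V=(-\infty,0]$ and $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. The constraint reads

$$\mu+zP^{-1/2}\le0. \tag{2}$$

Suppose $\alpha<1/2$, so that $z>0$. In the natural parameters $(P\mu,P)$, (2) becomes $P\mu\le-z\sqrt P$, a non-convex region. It is also non-convex in the mean and variance. In the coordinates $(\mu,P)$, however, it is convex. For $\alpha>1/2$ it is non-convex in $(\mu,P)$ as well. A general theorem must therefore use both the right coordinates and the smallness of $\alpha$.

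**Our result.** Theorem 8 shows that, for every convex $V$, the region $\{(\mu,P):p_\theta(V)\ge2/3\}$ is convex and $\log p_\theta(V)$ is concave on it. The theorem assumes no symmetry, centering or smoothness, and its threshold does not depend on $d$. Concavity is false if $2/3$ is replaced by $0.636$. Above $9/10$, concavity also holds when the precision is interpolated geometrically, which gives the strong (B)-inequality without symmetry.

For a fixed mean, the NLL is convex in $P$. Problem (1) is then a convex program, and it remains one under linear restrictions on $P$, such as those of a Gaussian graphical model. Theorem 10 gives a polynomial-time algorithm when the mean is the sample mean, and an approximation algorithm when the mean is free.

### 1.1 Technical approach

After an affine map, the current model is the standard Gaussian. Let $m$ and $C$ be the mean and covariance of its truncation to $V$. The second derivative of $\log p_\theta(V)$ involves the variance of a quadratic polynomial under this truncation. For symmetric $V$ we have $m=0$, and the inequality of Cordero-Erausquin et al. (2004) gives the right sign. Without symmetry, a change $H$ in the precision leaves a positive term $|Hm|^2$.

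We absorb this term into the variance lost by truncation. Ehrhard's inequality shows that a convex set of large measure cannot shift the mean without making $I-C$ large compared with $mm^\top$. We then sharpen the variance inequality so that it benefits from this loss. Together these give concavity wherever the valid mass is large. A continuity argument shows that a path between two points of large mass never leaves that region.

### 1.2 Related work

Learning with invalidity queries originates with Hanneke et al. (2018); see also Rittler & Chaudhuri (2024). Anonymous (2026) solves (1) for powerful families under regularity assumptions, using the convexity of $\mathcal L+\log p_\theta(S)$. We use a property of the constraint alone.

Two special cases of our concavity statement are classical, and both hold at every probability level. Prékopa (1973) covers a fixed covariance. The strong (B)-theorem of Cordero-Erausquin et al. (2004) covers a fixed mean about which $V$ is symmetric. It states that $t\mapsto\gamma(e^{tH}V)$ is log-concave for origin-symmetric convex $V$ and diagonal $H$, where $\gamma$ is the standard Gaussian measure. Lemma 6 continues their $L^2$ argument for one further round. The slack in that argument also underlies the stability results of Herscovici et al. (2023); see also Putterman (2026).

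Symmetry cannot be replaced by $0\in V$ (Nayar & Tkocz, 2013), or by a vanishing barycenter of $V$ (Ammari, 2026). Ammari proves a version for all convex sets in which the set is optimally translated. Milman et al. (2026) allow non-commuting matrices, under a side condition that symmetric sets satisfy. Here the mean moves freely, and the only condition is on the probability.

Closest in hypothesis is Fogarty (2026), who proves that the Gaussian measure of a convex set is *monotone* in the covariance above probability $1/2$. Ours is the corresponding second-order statement. In stochastic programming, convexity above a probability threshold is called eventual convexity (Laguel et al., 2021), and Lubin et al. (2016) establish it for a two-sided linear Gaussian constraint. We know of no earlier joint convexity result covering all convex sets and all covariances.

## 2 MODEL AND ORACLE ACCESS

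Let $V$ be closed and convex with nonempty interior. Closedness does not affect any probability below. Write

$$q(\theta)=p_\theta(V),\qquad K_\alpha=\{(\mu,P):P\succ0,\ q(\mu,P)\ge1-\alpha\}.$$

If $q(\theta)>1/2$, then $\mu\in\operatorname{int}V$, by the separating hyperplane theorem.

**Definition 2 (Paths).** Given $\theta_0$ and $\theta_1$, set $\mu_t=(1-t)\mu_0+t\mu_1$ for $t\in[0,1]$. The *linear path* has $P_t=(1-t)P_0+tP_1$. The *geometric path* has $P_t=P_0^{1/2}(P_0^{-1/2}P_1P_0^{-1/2})^tP_0^{1/2}$.

Invertible affine maps of $\mathbb R^d$ preserve both kinds of path. So does multiplying every $P_t$ by the same positive scalar.

Our algorithms access $V$ only through $\mathbf 1_S$. They use real arithmetic and Gaussian samples. We assume that the sample covariance is nonsingular, and we normalize the data to have mean $0$ and covariance $I$. The excess of $\mathcal L$ over its unconstrained minimum is then

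$$\mathcal E(\mu,P)=J(P)+\tfrac12\mu^\top P\mu,\qquad J(P)=\tfrac12\sum_{i=1}^d j(\lambda_i(P)),\qquad j(x)=x-1-\log x. \tag{3}$$

Define $\mathrm{OPT}_R=\inf\{\mathcal E(\theta):\theta\in K_\alpha,\ |\mu|\le R\}$. We use three known results.

**Fact 3 (Ehrhard, 1983).** *For convex $V$, the function $x\mapsto\Phi^{-1}(\gamma(V-x))$ is concave.*

**Fact 4 (Neumann problem and Reilly's formula; see Cordero-Erausquin & Eskenazis, 2025, Section 2.1).** *Let $V$ be a convex body with $C^\infty$ boundary, and take expectations under $\gamma$ conditioned on $V$. Put $\mathcal Au=\Delta u-x^\top\nabla u$. For each $f\in C^\infty(V)$ there is $u\in C^\infty(V)$ with zero normal derivative and $-\mathcal Au=f-\mathbb Ef$. It satisfies*

$$\mathbb E(\mathcal Au)^2\ge\mathbb E|\nabla u|^2+\mathbb E\|\nabla^2u\|_F^2.$$

A *$\xi$-membership oracle* for a convex body $\mathcal B$ takes a point $w$. It correctly asserts either that $\operatorname{dist}(w,\mathcal B)\le\xi$ or that the ball $B(w,\xi)$ is not contained in $\mathcal B$.

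**Fact 5 (Lee et al., 2018).** *Suppose $B(w^\circ,1/D)\subseteq\mathcal B\subseteq B(w^\circ,D)\subset\mathbb R^k$, with $w^\circ$ and $D$ known. With probability at least $0.99$, one can find a point of $\mathcal B$ minimizing a given unit linear functional to additive error $\eta$. The running time, the number of oracle calls and the required $1/\xi$ are polynomial in $k$, $D$ and $1/\eta$.*

Their algorithm returns a point near $\mathcal B$. A small contraction toward $w^\circ$ puts it inside.

## 3 TRUNCATED MOMENT ESTIMATES

In this section, expectations are under $\gamma$ conditioned on $V$. Let $m$ and $C\succ0$ be the mean and covariance of this law. Choose orthonormal coordinates in which $C=\operatorname{diag}(c_1,\dots,c_d)$.

**Lemma 6 (Variance of a quadratic).** *We have $C\preceq I$. Let $\rho(c)=c(1+c)/(3+c)$. For every vector $b$ and symmetric matrix $H$,*

$$\operatorname{Var}\left(b^\top x+\tfrac12x^\top Hx\right)\le|b+Hm|^2+\operatorname{tr}\left(H^2\rho(C)\right). \tag{4}$$

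The inequality of Cordero-Erausquin et al. (2004) gives (4) with $c/2$ in place of $\rho(c)$. Our bound is strictly smaller in each direction where truncation reduces the variance. The next lemma bounds the mean shift in the same coordinates.

**Lemma 7 (Mean shift).** *Suppose $q=\gamma(V)\in(1/2,1)$. Put $z=\Phi^{-1}(q)$ and $r=\phi(z)/q$, where $\phi=\Phi'$. Then $m_i=0$ whenever $c_i=1$. Omitting terms with $m_i=0$,*

$$\sum_i\frac{m_i^2}{1-c_i}\le\frac r{r+z},\qquad\sum_i\frac{m_i^2}{c_i}\le\frac{1-q}{2q-1},\qquad\sum_im_i^2\le r^2. \tag{5}$$

Both lemmas are proved in Appendix A.

## 4 CONVEXITY AND OPTIMIZATION IN THE GAUSSIAN FAMILY

**Theorem 8 (Convexity of the hallucination constraint).** *Let $V\subseteq\mathbb R^d$ be any convex set.*

1. *If $q(\theta_0),q(\theta_1)\ge2/3$, then $\log q$ is concave along the linear path between them. In particular, $K_\alpha$ is convex for every $\alpha\le1/3$.*
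2. *If $q(\theta_0),q(\theta_1)\ge9/10$, then $\log q$ is concave along the geometric path between them. In particular, for every symmetric matrix $H$, the set $\{t:\gamma(e^{tH}V)\ge9/10\}$ is an interval, and $\log\gamma(e^{tH}V)$ is concave on it.*

*The concavity statements are false with $2/3$ replaced by $0.636$, or with $9/10$ replaced by $0.79$.*

The last assertion of part 2 uses $\gamma(e^{tH}V)=q(0,e^{2tH})$. Before turning to (1), we record three consequences.

**Corollary 9.**

1. *If $V_0,V_1$ are convex and $p_{\theta_i}(V_i)>2/3$ for $i=0,1$, then along the linear path*
$$p_{\theta_t}\big((1-t)V_0+tV_1\big)\ge p_{\theta_0}(V_0)^{1-t}\,p_{\theta_1}(V_1)^t.$$
2. *For convex $F:\mathbb R^d\to\mathbb R$ and $\beta\in(2/3,1)$, the $\beta$-quantile of $F(X)$ under $X\sim p_\theta$ is convex in $(\mu,P)$.*
3. *For $0<\alpha\le1/10$, the reverse divergence $\mathrm{KL}(p_\theta\|\gamma)$ has exactly one local minimizer on $K_\alpha$.*

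**Theorem 10 (Fitting without a capacity assumption).** *Let $V$ be convex, $0<\alpha\le1/3$ and $0<\varepsilon\le1$. Let $R=0$ or $R\ge1$. There is a randomized algorithm whose time and invalidity queries are polynomial in $n,d,R,1/\alpha,1/\varepsilon$. With probability at least $9/10$, its output satisfies $p_{\widehat\theta}(S)\le\alpha$ and the following.*

1. *If $R=0$, its mean is the sample mean and $\mathcal E(\widehat\theta)\le\mathrm{OPT}_0+\varepsilon$.*
2. *If $R\ge1$, then with $\ell=\log(ndR/\alpha)$,*
$$\mathcal E(\widehat\theta)\le(1+\varepsilon)\,\mathrm{OPT}_R+O\left(\sqrt{d\ell/\varepsilon}+\ell/\varepsilon^2\right).$$

For comparison, the optimum in Claim 1 is $\Omega(d)$ for each fixed small $\alpha$.

### 4.1 The second derivative

**Proposition 11 (Local concavity).** *Along a linear path, $(\log q)''\le0$ at every point where $q\ge2/3$. Along a geometric path, the same holds at every point where $q\ge9/10$.*

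*Proof.* We may assume $V\ne\mathbb R^d$, so that $q<1$. Apply an affine map and shift time so that the point in question is $(0,I)$ at $t=0$. Then $\mu_t=tb$, and $P_t$ is $I+tH$ or $e^{tH}$ for a symmetric $H$. Put $\kappa=0$ in the linear case and $\kappa=1$ in the geometric case.

Up to a constant, the log-density is $\psi_t(x)=\frac12\log\det P_t-\frac12(x-tb)^\top P_t(x-tb)$. At $t=0$,

$$\psi'=\tfrac12\operatorname{tr}H+b^\top x-\tfrac12x^\top Hx,\qquad\psi''=-\tfrac{1-\kappa}2\operatorname{tr}H^2-|b|^2+2b^\top Hx-\tfrac\kappa2|Hx|^2.$$

Differentiating under the integral gives $(\log q)''=\operatorname{Var}\psi'+\mathbb E\psi''$, with moments taken under the truncation. By Lemma 6, $\operatorname{Var}\psi'\le|b-Hm|^2+\operatorname{tr}(H^2\rho(C))$. The terms containing $b$ cancel, leaving

$$(\log q)''\le\operatorname{tr}\left(H^2\left[\rho(C)+mm^\top-\tfrac{1-\kappa}2I-\tfrac\kappa2(C+mm^\top)\right]\right). \tag{6}$$

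It suffices to show that the bracket is negative semidefinite. By Cauchy–Schwarz, $mm^\top\preceq\operatorname{diag}(h_i)$ whenever $h_i\ge0$ and $\sum_{m_i\ne0}m_i^2/h_i\le1$.

*Linear paths.* We need $mm^\top\preceq\frac12I-\rho(C)$. For $0<c<1$,

$$\frac1{\frac12-\rho(c)}=\frac{2(3+c)}{(1-c)(3+2c)}=\frac{8/5}{1-c}+\frac{6/5}{3+2c}\le\frac{8/5}{1-c}+\frac5{18}+\frac1{60c}.$$

The last step uses $\frac1{3+2c}\le\frac{(5/6)^2}3+\frac{(1/6)^2}{2c}$, again by Cauchy–Schwarz.

If $q\ge2/3$, then $z>0.43$ and $r<\frac32\phi(0.43)<0.546$. The three bounds in (5) are therefore at most $0.56$, $1$ and $0.3$. Hence

$$\sum_i\frac{m_i^2}{\frac12-\rho(c_i)}\le\frac85(0.56)+\frac5{18}(0.3)+\frac1{60}=0.996<1.$$

*Geometric paths.* We need $mm^\top\preceq C-2\rho(C)$. For $0<c<1$,

$$\frac1{c-2\rho(c)}=\frac{3+c}{c(1-c)}=\frac4{1-c}+\frac3c.$$

If $q\ge9/10$, then $z>1.28$ and $r<0.2$. The first two bounds in (5) are at most $1/7$ and $1/8$. The required sum is at most $4/7+3/8<1$. ∎

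### 4.2 From local to global concavity

Proposition 11 does not yet prevent a path from dipping below the threshold between its endpoints. We rule this out by shrinking every covariance on the path and then undoing the shrinkage continuously.

*Proof of Theorem 8.* Assume $V\ne\mathbb R^d$, and let $q_*$ be the relevant threshold. For $s\ge1$, define

$$Q(s,t)=q(\mu_t,sP_t)=\mathcal N(0,P_t^{-1})\big(\sqrt s\,(V-\mu_t)\big).$$

Both endpoint means lie in $\operatorname{int}V$, so $V$ contains a ball of one fixed radius around every $\mu_t$. It follows that $Q$ is strictly increasing in $s$ and tends to $1$ uniformly in $t$. It is also jointly continuous. Hence there is a least $s_*\ge1$ with $\min_tQ(s_*,t)\ge q_*$.

Proposition 11 applies along the whole path $(\mu_t,s_*P_t)$. So $\log Q(s_*,\cdot)$ is concave and attains its minimum at an endpoint. If $s_*>1$, both endpoint values strictly exceed $q_*$. Then $\min_tQ(s_*,t)>q_*$, and continuity contradicts the minimality of $s_*$. Thus $s_*=1$, which proves concavity. Appendix D gives the two counterexamples. ∎

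### 4.3 The algorithm

The only non-convex term in (3) is $\frac12\mu^\top P\mu$. We drop it and minimize $J$ over the convex feasible set. When $R=0$, this loses nothing. Put $\tau=16nd/\alpha$ and $\Lambda=3d\tau$.

**Lemma 12 (Convex step).** *In the setting of Theorem 10, let $0<\eta\le1$. In time polynomial in $n,d,R,1/\alpha,1/\eta$, and with probability at least $9/10$, one can find $(\mu,P)$ with*

$$|\mu|\le R,\qquad I\preceq P\preceq\Lambda I,\qquad J(P)\le\mathrm{OPT}_R+\eta,\qquad q(\mu,P)\ge1-\alpha+\frac{\eta\alpha}{8d\Lambda}.$$

When the mean is free, the dropped term may be large. We reduce it by stretching the Gaussian along the segment from the sample mean to $\mu$. This segment lies in $V$, so the stretch adds almost no invalid mass.

> **Algorithm 1: Convex step and stretch**
>
> 1. If $R=0$, return the output of Lemma 12 with $\eta=\varepsilon$.
> 2. Otherwise obtain $(\mu,P)$ from Lemma 12 with $\eta=1$.
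> 3. Set $\zeta=\sqrt{2\log(16d\Lambda/\alpha)}$ and $\delta=\min\{\varepsilon/8,\ (\varepsilon\zeta^2/d)^{1/4}\}$.
> 4. For independent $X\sim\mathcal N(\mu,P^{-1})$ and $G\sim\mathcal N(0,1)$, return the Gaussian law of
> $$Y=(1-\delta)X+\delta\,\frac{1+G/\zeta}2\,\mu.$$

Appendix B proves Lemma 12, and Appendix C completes the proof of Theorem 10.

**Scope.** We do not determine whether $K_\alpha$ is always convex for $1/3<\alpha\le1/2$. With a free mean, the NLL is not convex in $(\mu,P)$, and we prove only the stated approximation. Whether that case can be solved to additive error $\varepsilon$ in polynomial time remains open. All likelihood guarantees concern the empirical objective.

## A PROOFS OF THE MOMENT ESTIMATES

*Proof of Lemma 6.* The interior of $V$ is an increasing union of smooth convex bodies, and all truncated moments converge along such a sequence. We may therefore assume that Fact 4 applies.

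For smooth $f$, take $u$ from Fact 4 and set $g_i=\partial_iu$. Integration by parts gives

$$\operatorname{Var}f=\mathbb E\langle\nabla f,\nabla u\rangle=\mathbb E(\mathcal Au)^2.$$

So $\operatorname{Var}f=2\,\mathbb E\langle\nabla f,\nabla u\rangle-\mathbb E(\mathcal Au)^2$. Apply Fact 4, separate the means, and use $2\,\mathbb E\partial_if\,\mathbb Eg_i-(\mathbb Eg_i)^2\le(\mathbb E\partial_if)^2$. This yields

$$\operatorname{Var}f\le|\mathbb E\nabla f|^2+\sum_i\Big[2\operatorname{Cov}(\partial_if,g_i)-\operatorname{Var}g_i-\mathbb E|\nabla g_i|^2\Big]. \tag{7}$$

We use (7) three times, each time with a better lower bound on $\mathbb E|\nabla g_i|^2$. The first two rounds are classical.

*First round.* Dropping the gradient term bounds each bracket by $\operatorname{Var}\partial_if$. This gives the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. For linear $f$ it says that $C\preceq I$.

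*Second round.* Inserting $\mathbb E|\nabla g_i|^2\ge\operatorname{Var}g_i$ gives the inequality of Cordero-Erausquin et al. (2004):

$$\operatorname{Var}f\le|\mathbb E\nabla f|^2+\tfrac12\sum_i\operatorname{Var}\partial_if. \tag{8}$$

*Third round.* Fix a smooth $g$ and write

$$y=\operatorname{Cov}(g,x),\qquad a=\mathbb E\nabla g,\qquad w=(I+C)^{-1}y.$$

Apply (8) to $f=g+(w-a)^\top x$. The right side equals $|w|^2+\frac12(\mathbb E|\nabla g|^2-|a|^2)$. Projecting $f$ onto linear functions bounds the left side below by $\sum_i(y_i+c_i(w_i-a_i))^2/c_i$. Therefore

$$\mathbb E|\nabla g|^2\ge\sum_i\left[a_i^2-2w_i^2+\frac{2(y_i+c_i(w_i-a_i))^2}{c_i}\right].$$

Since $y_i=(1+c_i)w_i$, the $i$th summand equals

$$\frac{2y_i^2}{c_i(1+c_i)}+(1+2c_i)(a_i-2w_i)^2.$$

Projection also gives $\operatorname{Var}g\ge\sum_iy_i^2/c_i$. Adding the two bounds,

$$\operatorname{Var}g+\mathbb E|\nabla g|^2\ge\sum_i\frac{3+c_i}{c_i(1+c_i)}\,y_i^2=y^\top\rho(C)^{-1}y. \tag{9}$$

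Now take $f=b^\top x+\frac12x^\top Hx$ in (7), and let $h_i$ be the $i$th column of $H$. By (9) with $y=\operatorname{Cov}(g_i,x)$, the $i$th bracket is at most

$$2h_i^\top y-y^\top\rho(C)^{-1}y\le h_i^\top\rho(C)h_i.$$

Summing over $i$ and using $\mathbb E\nabla f=b+Hm$ proves (4). ∎

*Proof of Lemma 7.* Let $F(x)=\gamma(V-x)$. Differentiating the Gaussian density gives

$$\nabla F(0)=qm,\qquad\nabla^2F(0)=q(C+mm^\top-I).$$

By Fact 3, $F=\Phi\circ U$ with $U$ concave. Here $\nabla U(0)=m/r$, so

$$\nabla^2F(0)\preceq-z\phi(z)\nabla U(0)\nabla U(0)^\top=-\frac{qz}r\,mm^\top.$$

Thus $I-C\succeq(1+z/r)\,mm^\top$, and in particular $c_i=1$ forces $m_i=0$. Let $T=\sum_im_i^2/(1-c_i)$. Testing the matrix inequality on the vector with entries $m_i/(1-c_i)$, taken to be zero when $c_i=1$, gives $T\ge(1+z/r)T^2$. This is the first bound.

For the second, let $f$ be a linear form. Its Gaussian integral over the symmetric set $V\cap(-V)$ vanishes. The rest of $V$ has conditional probability at most $(1-q)/q$. By Cauchy–Schwarz,

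$$(\mathbb Ef)^2\le\frac{1-q}q\left(\operatorname{Var}f+(\mathbb Ef)^2\right).$$

Hence $(\mathbb Ef)^2\le\frac{1-q}{2q-1}\operatorname{Var}f$. Take $f(x)=m^\top C^{-1}x$.

For the third, fix a unit vector $e$. Among sets of Gaussian measure $q$, a half-space maximizes the integral of $e^\top x$, and the maximum is $\phi(z)$. So $q|m|\le\phi(z)$. ∎

## B THE CONVEX STEP AND ITS COST

*Proof of Lemma 12.* **An interior point.** Fix a unit vector $e$, and put $y_i=e^\top x_i$ and $M=\max_iy_i$. The $y_i$ have mean $0$ and mean square $1$, so $y_i\ge-\sqrt n$. Then

$$0\le\frac1n\sum_i(M-y_i)(y_i+\sqrt n)=M\sqrt n-1.$$

The convex hull of the data, and hence $V$, therefore contains $B(0,n^{-1/2})$. By Markov's inequality for $|X-\mu|^2$,

$$|\mu|\le\frac1{2\sqrt n}\quad\text{and}\quad P\succeq\frac\tau2I\qquad\Longrightarrow\qquad p_\theta(S)\le\frac{8nd}\tau=\frac\alpha2. \tag{10}$$

Let $\theta^\circ=(0,\tau I)$. For $\theta\in K_\alpha$ and $t\in[0,1]$, Theorem 8 gives

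$$q\big((1-t)\theta+t\theta^\circ\big)\ge(1-\alpha)^{1-t}(1-\alpha/2)^t\ge(1-\alpha)e^{t\alpha/2}\ge1-\alpha+\frac{t\alpha}4. \tag{11}$$

**A bounded search region.** Define the convex body

$$\mathcal B=\{(\mu,P,y):(\mu,P)\in K_\alpha,\ |\mu|\le R,\ I\preceq P\preceq\Lambda I,\ J(P)\le y\le d\Lambda\}.$$

Matrices carry the Frobenius norm, and the coordinate $\mu$ is omitted when $R=0$. Note that $J\le d\Lambda/2$ on this range of $P$. Together with (10), this gives the inclusions of Fact 5 for $w^\circ=(0,\tau I,3d\Lambda/4)$ and $D=R+2d\Lambda$.

We claim that $\min_{\mathcal B}y\le\mathrm{OPT}_R$. Since $\theta^\circ$ is feasible, it suffices to consider feasible $\theta$ with $|\mu|\le R$ and $J(P)\le\mathcal E(\theta)\le\mathcal E(\theta^\circ)\le d\tau/2$. The inequality $j(x)\ge x/2-1$ then gives $P\preceq\Lambda I$. Raising the eigenvalues below $1$ to $1$ does not increase $J$.

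This change also preserves feasibility, as follows from Fogarty (2026) or directly from Theorem 8. For the direct argument, let $W\succ0$. Because $\mu\in\operatorname{int}V$, we have $(\mu,sW)\in K_\alpha$ for all large $s$. Convexity gives $(\mu,(1-1/s)P+W)\in K_\alpha$. Taking limits gives $(\mu,P+W)\in K_\alpha$ for every $W\succeq0$. This proves the claim.

**The oracle.** Given $w$ and $0<\xi\le1$, first check the explicit constraints defining $\mathcal B$, and reject if one fails. Otherwise estimate $q$ to additive error $\sigma=\alpha\xi/(16D)$ by querying samples from $p_\theta$. Accept exactly when the estimate is at least $1-\alpha+\sigma$.

If the estimate is accurate, acceptance implies $w\in\mathcal B$. Conversely, suppose $B(w,\xi)\subseteq\mathcal B$. Extending the segment from $w^\circ$ through $w$ by length $\xi$ expresses $w$ as $(1-t)w'+tw^\circ$, with $w'\in\mathcal B$ and $t\ge\xi/(2D)$. By (11), $q\ge1-\alpha+2\sigma$, so the test accepts.

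This is a $\xi$-membership oracle. By Hoeffding's inequality, $O(\sigma^{-2}\log(2N))$ queries per call make all $N$ calls accurate with probability at least $0.99$.

**The output.** Use Fact 5 to minimize $y$ over $\mathcal B$ to error $\eta/2$. Then move a fraction $t=\eta/(2d\Lambda)$ of the way to $w^\circ$. This raises $y$ by at most $\eta/2$, and (11) gives the stated margin in $q$. ∎

## C THE STRETCH AND PROOF OF THEOREM 10

Part 1 is Lemma 12, since $\mathcal E=J$ when $\mu=0$. For part 2, assume that the convex step succeeds.

**Validity.** Both $0$ and $\mu$ lie in $V$. If $X\in V$ and $|G|\le\zeta$, then $Y$ is a convex combination of points of $V$. Moreover,

$$\Pr(|G|>\zeta)\le2e^{-\zeta^2/2}=\frac\alpha{8d\Lambda},$$

which is the margin supplied by Lemma 12. Hence $\Pr(Y\in S)\le\alpha$.

**Likelihood.** Put $s=(1-\delta)^{-2}$ and $a=\delta\mu/(2\zeta)$. The mean and precision of $Y$ are

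$$\widehat\mu=(1-\delta/2)\mu,\qquad\widehat P=\big((sP)^{-1}+aa^\top\big)^{-1}.$$

Since $a^\top\widehat Pa\le1$, we have $\frac12\widehat\mu^\top\widehat P\widehat\mu\le2\zeta^2/\delta^2$. Also $\widehat P\preceq sP$ and $\det\widehat P=\det(sP)/(1+sa^\top Pa)$. Therefore

$$J(\widehat P)\le J(sP)+\tfrac12\log(1+\Lambda R^2).$$

To bound $J(sP)$, use the identity

$$j(sx)=j(x)+(s-1)(x-1)+j(s).$$

For $0\le v\le1/2$, maximizing over $x>0$ gives $v(x-1)-j(x)\le-v-\log(1-v)\le v^2$. Since $s-1\le3\delta\le\varepsilon/2$, we may take $v=(s-1)/\varepsilon$. Using also $j(s)\le(s-1)^2/2$ and summing over the eigenvalues,

$$J(sP)\le(1+\varepsilon)J(P)+\frac{7d\delta^2}\varepsilon.$$

Combining these estimates,

$$\mathcal E(\widehat\theta)\le(1+\varepsilon)(\mathrm{OPT}_R+1)+\frac{7d\delta^2}\varepsilon+\frac{2\zeta^2}{\delta^2}+\tfrac12\log(1+\Lambda R^2).$$

By the choice of $\delta$, the two middle terms sum to at most $9\zeta\sqrt{d/\varepsilon}+128\zeta^2/\varepsilon^2$. Both $\zeta^2$ and $\log(1+\Lambda R^2)$ are $O(\ell)$, which proves the theorem. ∎

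## D EXAMPLES AND CONSEQUENCES

*Proof of Claim 1.* The vertices have mean $0$ and covariance $I$. Suppose $z=\Phi^{-1}(1-\alpha)>1$, and let $\sigma_i^2=(P^{-1})_{ii}$. Feasibility forces $z\sigma_i\le1-|\mu_i|\le1$, so $P_{ii}\ge\sigma_i^{-2}\ge z^2$. By Jensen's inequality,

$$\mathcal E(\theta)\ge\tfrac d2\,j(\operatorname{tr}P/d)\ge\tfrac d2\,j(z^2)=(d-o(1))\log(1/\alpha).$$

Powerfulness, applied at the unconstrained optimum, would give a feasible excess of at most $\log(1/\alpha)$. ∎

*Limits on the thresholds in Theorem 8.* Take $V=(-\infty,0]$ and write $r(w)=\phi(w)/\Phi(w)$.

On the linear path $(\mu_t,P_t)=(-t,t)$, we have $q=\Phi(w)$ with $w=t^{3/2}$, and

$$(\log q)''=\frac{3wr(w)}{4t^2}\Big[1-3w\big(w+r(w)\big)\Big].$$

At $w=0.35$ we have $r(w)<0.59$, so this is positive, while $q>0.636$.

On the geometric path $(-1,e^{2t})$, we have $q=\Phi(w)$ with $w=e^t$, and

$$(\log q)''=wr(w)\Big[1-w\big(w+r(w)\big)\Big].$$

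At $w=0.83$ we have $r(w)<0.36$, so this is positive, while $q>0.79$. Short subpaths around these two points are the required counterexamples. ∎

*Proof of Corollary 9.* For part 1, exhaustion reduces the claim to compact $V_0$ and $V_1$. Let $W\subset\mathbb R^{d+1}$ be the convex hull of $V_0\times\{0\}$ and $V_1\times\{1\}$. Its section at height $t$ is $(1-t)V_0+tV_1$, and the Gaussian measure of this section is continuous in $t\in[0,1]$.

Append to $p_{\theta_0}$ and $p_{\theta_1}$ an independent Gaussian coordinate, with common precision $k$ and respective means $\eta$ and $1-\eta$. For small $\eta>0$ and large $k$, both extended models give $W$ mass above $2/3$. Apply Theorem 8, let $k\to\infty$, and then let $\eta\to0$.

For part 2, let $y_i$ be the $\beta$-quantile under $\theta_i$, and take $V_i=\{F\le y_i\}$. The set $(1-t)V_0+tV_1$ is contained in $\{F\le(1-t)y_0+ty_1\}$. By part 1, it has mass at least $\beta$ under $p_{\theta_t}$.

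For part 3, the divergence equals $\frac12(|\mu|^2+\operatorname{tr}P^{-1}+\log\det P-d)$. Its sublevel sets are compact, so it attains its minimum on $K_\alpha$. A geometric path has the form $P_t=M^\top e^{tH}M$, with $M$ invertible and $H$ diagonal. Along it, $\log\det P_t$ is affine and $\operatorname{tr}P_t^{-1}$ is a positive combination of the functions $e^{-tH_{ii}}$. The divergence is therefore strictly convex along every nonconstant geometric path. By Theorem 8, such a path between two points of $K_\alpha$ stays in $K_\alpha$. Hence the global minimizer is the only local one. ∎
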